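# Strong convergence for λ-strict pseudo-contractions without 2-uniform smoothness, with the sharp step-size exponent in $L^q$, $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Peng and Hu studied an anchored iteration for countably many strict pseudo-contractions in a 2-uniformly smooth Banach space with a weakly sequentially continuous duality mapping. We extend its strong convergence to every reflexive space with a uniformly Gâteaux differentiable norm. Let the anchor coefficients satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let the steps satisfy $\alpha_n/k_n\to0$. Suppose that the mappings are λ-strict pseudo-contractions with a common fixed point, and that the weight of each one stays away from zero. Then $k_n\le\lambda\alpha_n^{1/3}/5$ suffices. In a $q$-uniformly smooth space with $1<q<2$, a small multiple of $\alpha_n^{(2-q)/(4-q)}$ is allowed. In $L^q$ this bound is optimal up to a constant factor when the weights may vary. We also identify the limit, which need not have minimum norm.

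**Keywords** Strong convergence · λ-Strict pseudo-contraction · Modulus of smoothness · Step size

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, $C$ is a nonempty closed convex subset of $E$, and $F(T)$ is the fixed point set of a mapping $T$. We assume that $E$ is smooth. Thus for each $x\in E$ exactly one functional $J(x)\in E^*$ satisfies
$$\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2 .$$
The duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. The norm is *uniformly Gâteaux differentiable* if, for each $y$, the limit of $(\|x+ty\|-\|x\|)/t$ as $t\to0$ is uniform over $\|x\|=1$.

The modulus of smoothness is
$$\rho_E(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\right\}.$$
One calls $E$ *uniformly smooth* if $\rho_E(t)=o(t)$ as $t\to0$, and *$q$-uniformly smooth* $(1<q\le2)$ if $\rho_E(t)\le ct^q$ for some $c$. Uniformly smooth spaces are reflexive and have uniformly Gâteaux differentiable norms. For $1<q\le 2$ one has $\rho_{L^q}(t)\le t^q$.

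Let $0<\lambda<1$. A mapping $T:C\to C$ is a *λ-strict pseudo-contraction*, in the terminology of Browder and Petryshyn [2], if
$$\langle (I-T)x-(I-T)y,J(x-y)\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2,\quad x,y\in C. \tag{1.1}$$
Then $I-T$ is Lipschitz with constant $1/\lambda$.

A retraction $Q_C:E\to C$ is *sunny* if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for all $x\in E$ and $t\ge0$.

**Proposition 1.1** (see [5]) *A retraction $Q_C:E\to C$ is sunny and nonexpansive if and only if*
$$\|Q_Cy-x\|^2\le\langle y-x,J(Q_Cy-x)\rangle,\quad y\in E,\ x\in C.$$

We study the iteration
$$x_{n+1}=Q_C\Big(\alpha_nu+(1-k_n-\alpha_n)x_n+k_n\sum_{i=1}^\infty\eta_i^nT_ix_n\Big),\quad n\ge1. \tag{1.2}$$
Here $x_1\in C$, $u\in E$, $\alpha_n\in(0,1)$, $k_n>0$, $\eta_i^n\ge0$ and $\sum_i\eta_i^n=1$. The retraction $Q_C$ is sunny and nonexpansive, and the $T_i$ are $\lambda_i$-strict pseudo-contractions with a common fixed point.

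Yao et al. [18] treated one mapping in a Hilbert space, with $u=0$ and $k_n=k$. Wen et al. [15, Theorem 3.3] obtained strong convergence for a countable family when $E$ is 2-uniformly smooth and $J$ is weakly sequentially continuous. They take $u=0$, $\lambda=\inf\lambda_i>0$ and $k_n=k<2\lambda/C_2$, with $C_2$ as in Lemma 2.1 below, and they assume

(A1) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(A2) $\sum_n\sum_i|\eta_i^{n+1}-\eta_i^n|<\infty$ and $\lim_n\eta_i^n>0$ for each $i$.

For one mapping and $u\in C$, Zhou [20] and Song and Wang [12] proved related theorems in 2-uniformly smooth spaces without weak continuity of $J$ or the last condition in (A1). All these proofs use the nonexpansiveness of $(1-k)I+kT$ for small $k$. The $q$-uniformly smooth versions, such as [4, 19] and [12, Theorem 3.3], obtain this property from a variant of (1.1) with $q$-th powers, which is a stronger assumption when $q<2$.

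Shehu [11] considered one mapping, and finite families, in uniformly smooth spaces. Chidume and Zegeye [3] treated one Lipschitz pseudo-contraction under a uniformly Gâteaux differentiable norm and a fixed point hypothesis. In our notation they require $k_n^2=o(\alpha_n)$ and a regularity condition on $\alpha_n/k_n$.

In this paper we estimate how far $(1-k)I+kT$ can be from nonexpansive under (1.1) alone. The relevant function is
$$\omega_E(t)=t\sup_{0\le s\le1}\big(8t\rho_E(2s)-s^2\big). \tag{1.3}$$
It is at most $64t^3$ in every space, and it is $O(t^{(4-q)/(2-q)})$ in a $q$-uniformly smooth space with $q<2$. A direct use of the smoothness inequality gives only the exponent $q/(2-q)$. The gain comes from linearizing $I-T$ and applying (1.1) in two different directions.

From this estimate we derive a convergence theorem for (1.2) in reflexive spaces with a uniformly Gâteaux differentiable norm (Theorem 3.4). It contains the convergence assertion of [15]. We then show that, for varying weights, its upper bound on the steps is optimal in $L^q$, $1<q<2$, up to a constant factor (Theorem 3.7).

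## 2 Preliminaries

The first four lemmas are known.

**Lemma 2.1** [16] *If $E$ is 2-uniformly smooth, there is $C_2>0$ such that $\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+C_2\|y\|^2$ for all $x,y\in E$.*

**Lemma 2.2** [17] *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** (see [13]) *For all $x,y\in E$,*
$$\|x\|^2+2\langle y,J(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle .$$
*If the norm is uniformly Gâteaux differentiable, then $x\mapsto\langle y,J(x)\rangle$ is uniformly continuous on bounded sets for each $y\in E$.*

**Lemma 2.4** (see [1, Chapters 5 and 6]) *A Lipschitz mapping from a rectangle in $\mathbb R^2$ into a reflexive Banach space is differentiable almost everywhere. A Lipschitz mapping from an interval into such a space is an indefinite Bochner integral of its derivative.*

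The next estimate is also standard. We prove it to fix the constants.

**Lemma 2.5** *If $\|x\|=1$ and $\|y-x\|\le s$, then $s\|J(y)-J(x)\|\le s^2+2\rho_E(2s)$.*

*Proof* Put $f=J(x)$ and write $J(y)=\|y\|g$, where $\|g\|=1$ and $g(y)=\|y\|$. Let $\|h\|\le s$ and $z=y+h-x$. Since $g(y)\ge f(y)$ and $\|z\|\le2s$,
$$(g-f)(h)\le\|y+h\|-f(y+h)=\|x+z\|+f(x-z)-2\le2\rho_E(2s).$$
Hence $s\|g-f\|\le2\rho_E(2s)$. Finally, $\|J(y)-g\|=\big|\|y\|-1\big|\le s$. □

From now on $T_i:C\to C$ is a $\lambda_i$-strict pseudo-contraction, $D_i=I-T_i$, and $F=\bigcap_iF(T_i)\ne\emptyset$. We call a sequence $\eta=(\eta_i)$ *admissible* if $\eta_i\ge0$, $\sum\eta_i=1$ and $\sum\eta_i/\lambda_i<\infty$. The last condition is automatic if $\inf\lambda_i>0$. For admissible $\eta$ put
$$\Lambda=\Big(\sum_i\frac{\eta_i}{\lambda_i}\Big)^{-1},\qquad Ax=\Lambda\sum_i\eta_iD_ix,\qquad Gx=\big(\sqrt{\Lambda\eta_i\lambda_i}\,D_ix\big)_{i\ge1}. \tag{2.1}$$

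**Lemma 2.6** *The mappings $A:C\to E$ and $G:C\to\ell^2(E)$ are well defined, are nonexpansive and vanish on $F$. Moreover, $(I-A)(C)\subset C$ and*
$$\|Ax-Ay\|^2\le\|Gx-Gy\|^2\le\langle Ax-Ay,J(x-y)\rangle,\quad x,y\in C. \tag{2.2}$$
*If every $\eta_i$ is positive, then $A^{-1}(0)=F$.*

*Proof* For $p\in F$ we have $\|D_ix\|\le\|x-p\|/\lambda_i$. So $A$ and $G$ are well defined and vanish on $F$. Since $0<\Lambda\le1$,
$$x-Ax=(1-\Lambda)x+\Lambda\sum_i\eta_iT_ix\in C.$$
The first inequality in (2.2) follows from the Cauchy–Schwarz inequality, and the second by summing (1.1). Together they give nonexpansiveness. If $Ax=0$, then (2.2) with $y=p$ gives $Gx=0$, which proves the last assertion. □

## 3 Main result

We begin with the mapping $I-tA$, where $A$ and $G$ are given by (2.1). For linear mappings the following lemma is immediate, with $b=Aa$ and $h=Ga$.

**Lemma 3.1** *Let $E$ be smooth and reflexive. For $x,y\in C$ put $w=x-y$, $a=Ax-Ay$ and $g=Gx-Gy$. There are $b\in E$ and $h\in\ell^2(E)$ such that $\|b\|\le\|a\|$ and*
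$$\langle a-rb,J(w-ra)\rangle\ge\|g-rh\|^2\quad\text{for all }r\in\mathbb R. \tag{3.1}$$

*Proof* Let $0<\varepsilon<1/2$. On the rectangle $\Omega_\varepsilon=[0,1-2\varepsilon]\times[0,\varepsilon]$ define
$$z(\sigma,\tau)=(1-2\varepsilon-\sigma)y+\sigma x+(\varepsilon-\tau)x+\tau(x-Ax)+\tau y+(\varepsilon-\tau)(y-Ay).$$
This is a convex combination of points of $C$, and
$$z(\sigma,\tau)=z(0,0)+\sigma w-\tau a .$$
The mappings $\Phi=A\circ z$ and $\Psi=G\circ z$ are Lipschitz and take values in reflexive spaces. By Lemma 2.4 they are differentiable almost everywhere. Their partial derivatives satisfy $\|\Phi_\tau\|,\|\Psi_\tau\|\le\|a\|$.

At an interior point where both are differentiable, apply (2.2) to $z(\sigma+\delta,\tau+r\delta)$ and $z(\sigma,\tau)$. Dividing by $\delta^2$ and letting $\delta\downarrow0$ gives
$$\langle\Phi_\sigma+r\Phi_\tau,J(w-ra)\rangle\ge\|\Psi_\sigma+r\Psi_\tau\|^2 .$$
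Let $a_\varepsilon,b_\varepsilon,g_\varepsilon,h_\varepsilon$ be the averages over $\Omega_\varepsilon$ of $\Phi_\sigma,-\Phi_\tau,\Psi_\sigma,-\Psi_\tau$, respectively. The functional $J(w-ra)$ does not depend on $(\sigma,\tau)$, so Jensen's inequality yields
$$\langle a_\varepsilon-rb_\varepsilon,J(w-ra)\rangle\ge\|g_\varepsilon-rh_\varepsilon\|^2,\quad r\in\mathbb R. \tag{3.2}$$

As $\varepsilon\to0$, we have $z(0,\tau)\to y$ and $z(1-2\varepsilon,\tau)\to x$ uniformly in $\tau\in[0,\varepsilon]$. Therefore
$$a_\varepsilon=\frac1{\varepsilon(1-2\varepsilon)}\int_0^\varepsilon\big(\Phi(1-2\varepsilon,\tau)-\Phi(0,\tau)\big)\,d\tau\to a,$$
and likewise $g_\varepsilon\to g$. Since $\|b_\varepsilon\|,\|h_\varepsilon\|\le\|a\|$, the pairs $(b_\varepsilon,h_\varepsilon)$ converge weakly along some sequence $\varepsilon\to0$ to a pair $(b,h)$ with $\|b\|\le\|a\|$. Now (3.1) follows from (3.2) and the weak lower semicontinuity of the norm. □

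**Theorem 3.2** *Let $E$ be smooth and reflexive. For $0<t\le1/8$ and $x,y\in C$,*
$$\|(I-tA)x-(I-tA)y\|^2\le(1+\omega_E(t))\|x-y\|^2-\frac t2\|Gx-Gy\|^2. \tag{3.3}$$
*One always has $\omega_E(t)\le64t^3$. If $\rho_E(s)\le cs^q$ for all $s$, where $1<q<2$, then*
$$\omega_E(t)\le(32c)^{2/(2-q)}\,t^{(4-q)/(2-q)}. \tag{3.4}$$

*Proof* Let $x\neq y$ and take $w,a,g,b,h$ from Lemma 3.1. After dividing all five vectors by $\|w\|$, we may assume that $\|w\|=1$. Then $s:=\|a\|\le\|g\|\le1$. Write $J_r=J(w-ra)$.

Let $0\le r\le1$. Add (3.1) at $r$ to $r$ times (3.1) at $-1$. This gives
$$(1+r)\langle a,J_r\rangle+r\langle a+b,J_{-1}-J_r\rangle\ \ge\ \|g-rh\|^2+r\|g+h\|^2\ \ge\ (1+r)\|g\|^2 .$$
The last step uses the convexity of $\|\cdot\|^2$ and the identity $(g-rh)+r(g+h)=(1+r)g$.

We have $\|a+b\|\le2s$. Comparing both $J_{-1}$ and $J_r$ with $J_0$ by Lemma 2.5, we get $s\|J_{-1}-J_r\|\le2(s^2+2\rho_E(2s))$. Hence
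$$\frac{d}{dr}\|w-ra\|^2=-2\langle a,J_r\rangle\le-2\|g\|^2+8r\big(s^2+2\rho_E(2s)\big).$$
Integrate over $[0,t]$ and use $t\le1/8$ and $s\le\|g\|$:
$$\begin{aligned}\|w-ta\|^2&\le1-2t\|g\|^2+4t^2s^2+8t^2\rho_E(2s)\\&\le1-\frac t2\|g\|^2+t\big(8t\rho_E(2s)-s^2\big).\end{aligned}$$
This proves (3.3).

Since $\rho_E(2s)\le2s$, the supremum in (1.3) is at most $\sup_s(16ts-s^2)=64t^2$. In the $q$-uniformly smooth case it is at most $\sup_s(32cts^q-s^2)$. The last expression is positive only for $s<s_0:=(32ct)^{1/(2-q)}$, and there it is at most $32cts_0^q=s_0^2$. This gives (3.4). □

We next identify the limit by means of an implicit net. The argument is the minimization method of Reich [9] and of Takahashi and Ueda [14]. The nearest-point step is familiar from strictly convex spaces (cf. [13]); here (3.5) takes the place of strict convexity.

**Proposition 3.3** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, let $Q_C:E\to C$ be a sunny nonexpansive retraction, and let $u\in E$. There is a unique point $x^*=Q_Fu\in F$ such that*
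$$\langle u-x^*,J(p-x^*)\rangle\le0\quad\text{for all }p\in F.$$
*If $\{v_j\}\subset C$ is bounded and $D_iv_j\to0$ as $j\to\infty$ for every $i$, then*
$$\limsup_{j\to\infty}\langle u-x^*,J(v_j-x^*)\rangle\le0 .$$

*Proof* Define $A$ by (2.1), with $\eta_i$ proportional to $2^{-i}\lambda_i$. Then $A^{-1}(0)=F$, and $Av_j\to0$ by dominated convergence.

For $x\in C$, the mapping $z\mapsto\frac23x+\frac13(z-Az)$ is a contraction of $C$. Its fixed point $Rx$ satisfies $Rx+\frac12ARx=x$. By (2.2),
$$\|Rx-Ry\|^2\le\langle x-y,J(Rx-Ry)\rangle,$$
so $R$ is nonexpansive. It fixes each point of $F$. From $2\|x-Rx\|=\|ARx\|\le\|Ax\|+\|x-Rx\|$ we get $\|x-Rx\|\le\|Ax\|$. Lemma 2.3 and (2.2) also give
$$\|x-p\|^2\ge\|Rx-p\|^2+\|ARx\|^2,\quad x\in C,\ p\in F. \tag{3.5}$$

For $t\in(0,1)$, the contraction principle provides $z_t\in C$ with
$$z_t=Q_C(tu+(1-t)Rz_t).$$
Then $\|z_t-p\|\le\|u-p\|$ for $p\in F$, and $\|z_t-Rz_t\|\le t\|u-Rz_t\|\to0$ as $t\to0$. For $x\in C$, Proposition 1.1 gives
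$$\|z_t-x\|^2\le t\langle u-x,J(z_t-x)\rangle+(1-t)\|z_t-x\|^2+\|Ax\|\|z_t-x\|,$$
that is,
$$\langle u-z_t,J(x-z_t)\rangle\le t^{-1}\|Ax\|\|z_t-x\|. \tag{3.6}$$

Put $y_m=z_{1/(m+1)}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and set $\varphi(x)=\lim_{\mathcal U}\|y_m-x\|^2$ for $x\in E$. This function is continuous, convex and coercive. So its minimizers over $C$ form a nonempty closed convex set $M$. Since $\varphi(Rx)\le\varphi(x)$ on $C$, we have $R(M)\subset M$.

Fix $p\in F$ and, using reflexivity, choose a point $x^*\in M$ nearest to $p$. As $Rx^*\in M$, inequality (3.5) forces $ARx^*=0$. Thus $x^*=Rx^*\in F$.

For $0<\delta<1$ put $x_\delta=x^*+\delta(u-x^*)$. Then $\varphi(x^*)\le\varphi(Q_Cx_\delta)\le\varphi(x_\delta)$, so Lemma 2.3 gives $\lim_{\mathcal U}\langle u-x^*,J(y_m-x_\delta)\rangle\le0$. Letting $\delta\to0$ and using the uniform continuity in that lemma, we obtain
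$$\lim_{\mathcal U}\langle u-x^*,J(y_m-x^*)\rangle\le0 .$$
With $x=x^*$, (3.6) reads $\|y_m-x^*\|^2\le\langle u-x^*,J(y_m-x^*)\rangle$. Hence $\varphi(x^*)=0$, and a subsequence of $\{y_m\}$ converges to $x^*$.

By (3.6), $\limsup_j\langle u-y_m,J(v_j-y_m)\rangle\le0$ for every $m$. Along the subsequence just found, these pairings converge to $\langle u-x^*,J(v_j-x^*)\rangle$ uniformly in $j$, by Lemma 2.3. This proves the second assertion.

Constant sequences $v_j=p\in F$ give the variational inequality. If $\bar x\in F$ is another solution, adding the two inequalities gives $\|x^*-\bar x\|^2\le0$. □

We now turn to the explicit iteration.

**Theorem 3.4** *Let $E$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Let $T_i:C\to C$ be $\lambda_i$-strict pseudo-contractions with $F=\bigcap_iF(T_i)\neq\emptyset$. For each $n$, let $(\eta_i^n)_i$ be admissible, let $\alpha_n\in(0,1)$ and $k_n>0$, and put*
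$$t_n=\frac{k_n}{1-\alpha_n}\sum_{i=1}^\infty\frac{\eta_i^n}{\lambda_i}.$$
*Assume that*

(B1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(B2) *$k_n\eta_i^n/\alpha_n\to\infty$ as $n\to\infty$, for each $i$;*

(B3) *either* (a) *$t_n\le1/8$ and $\omega_E(t_n)\le\alpha_n$ for all large $n$, or* (b) *$E$ is 2-uniformly smooth and $\limsup_nt_n<2/C_2$.*

*Then, for all $u\in E$ and $x_1\in C$, the sequence (1.2) converges strongly to $Q_Fu$.*

*Proof* Let $x^*=Q_Fu$, and let $A_n,G_n$ be the mappings (2.1) for the weights $(\eta^n_i)_i$. Then (1.2) becomes
$$v_n=x_n-t_nA_nx_n,\qquad x_{n+1}=Q_C(\alpha_nu+(1-\alpha_n)v_n).$$
The sequence $\{t_n\}$ is bounded, and there is $\delta>0$ such that, for all large $n$,
$$\|v_n-x^*\|^2\le(1+\alpha_n)\|x_n-x^*\|^2-\delta t_n\|G_nx_n\|^2. \tag{3.7}$$
In case (a) this follows from Theorem 3.2. In case (b), Lemma 2.1 and (2.2) bound the left side by $\|x_n-x^*\|^2-t_n(2-C_2t_n)\|G_nx_n\|^2$. Below, $n$ is so large that (3.7) holds and $(1-\alpha_n)^2\ge1/2$.

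First, $(1-\alpha_n)\sqrt{1+\alpha_n}\le1-\alpha_n/2$. Hence
$$\|x_{n+1}-x^*\|\le\Big(1-\frac{\alpha_n}2\Big)\|x_n-x^*\|+\alpha_n\|u-x^*\|\le\max\{\|x_n-x^*\|,\,2\|u-x^*\|\},$$
and $\{x_n\}$ is bounded.

Next, put
$$\beta_n=\langle u-x^*,J(x_{n+1}-x^*)\rangle,\qquad e_n=\frac{t_n\|G_nx_n\|^2}{\alpha_n}.$$
By Proposition 1.1,
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le(1-\alpha_n)\|v_n-x^*\|\|x_{n+1}-x^*\|+\alpha_n\beta_n\\&\le\tfrac12(1-\alpha_n)^2\|v_n-x^*\|^2+\tfrac12\|x_{n+1}-x^*\|^2+\alpha_n\beta_n .\end{aligned}$$
Using (3.7) and $(1-\alpha_n)^2(1+\alpha_n)\le1-\alpha_n$, we get
$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n\Big(2\beta_n-\frac\delta2e_n\Big). \tag{3.8}$$

Finally, we show that $\limsup_n(2\beta_n-\delta e_n/2)\le0$, by a subsequence argument in the spirit of [8, 12]. Suppose that $2\beta_n-\delta e_n/2\ge\varepsilon>0$ for all $n$ in an infinite set $N$. Since $\{\beta_n\}$ is bounded, so is $\{e_n\}_{n\in N}$. For every $i$,
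$$e_n\ge\frac{k_n\eta_i^n}{\alpha_n}\,\lambda_i\|D_ix_n\|^2,$$
so (B2) gives $D_ix_n\to0$ along $N$. Also, along $N$,
$$\|x_{n+1}-x_n\|\le\alpha_n\|u-x_n\|+t_n\|A_nx_n\|\le\alpha_n\|u-x_n\|+\sqrt{t_n\alpha_ne_n}\to0 .$$
Each $D_i$ is Lipschitz, so $D_ix_{n+1}\to0$ along $N$. Proposition 3.3 now gives $\limsup_{n\in N}\beta_n\le0$, whereas $\beta_n\ge\varepsilon/2$ on $N$. This contradiction proves the claim. Lemma 2.2 and (3.8) yield $x_n\to x^*$. □

**Corollary 3.5** *Let $E$, $C$ and $T_i$ be as in Theorem 3.4, with $\lambda=\inf_i\lambda_i>0$. Assume (B1), $\alpha_n/k_n\to0$, and $\liminf_n\eta_i^n>0$ for each $i$. Then (1.2) converges strongly to $Q_Fu$ in each of the following cases:*

(i) *$k_n\le\frac\lambda5\alpha_n^{1/3}$ for all large $n$;*

(ii) *$\rho_E(s)\le cs^q$ with $1<q<2$, and $k_n\le\frac\lambda2(32c)^{-2/(4-q)}\alpha_n^{(2-q)/(4-q)}$ for all large $n$;*

(iii) *$E$ is 2-uniformly smooth and $\limsup_nk_n<2\lambda/C_2$.*

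*Proof* Condition (B2) holds, and $t_n\le k_n/((1-\alpha_n)\lambda)$. In cases (i) and (ii), $t_n\to0$ and the bounds on $\omega_E$ in Theorem 3.2 give (B3)(a). Case (iii) gives (B3)(b). □

**Corollary 3.6** *If $u\in C$ and $k_n+\alpha_n\le1$ for all $n$, then Proposition 3.3, Theorem 3.4 and Corollary 3.5 hold for every nonempty closed convex set $C$, with $Q_C$ omitted.*

*Proof* Every point to which $Q_C$ is applied in the proofs then lies in $C$. For such points the inequality of Proposition 1.1 is an identity. □

The next theorem shows that the bound in Corollary 3.5(ii) has the right order. Step 2 of its proof uses the classical transitivity property of the isometries of $L^q$ (see [10]).

**Theorem 3.7** *Let $1<q<2$, $\theta=(4-q)/(2-q)$, $E=C=L^q[0,1]$ and $u=0$. There is a constant $K_q$ with the following property. Let $0<\lambda<1$, assume (B1), and suppose that*
$$k_n\ge K_q\lambda\alpha_n^{1/\theta}\quad\text{for all large }n.$$
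*Then there are linear λ-strict pseudo-contractions $T_i$ on $E$, and weights with $\inf_n\eta_i^n>0$ for every $i$, such that the sequence (1.2) starting at $x_1=1$ is unbounded.*

*If $k_n\alpha_n^{-1/\theta}\to\infty$, in particular if $k_n$ is constant, the weights can also be chosen to converge in $\ell^1$.*

*Proof* Call a bounded linear operator $L$ *cocoercive* if $\langle Lz,J(z)\rangle\ge\|Lz\|^2$ for all $z$. In that case $I-\lambda^{-1}L$ satisfies (1.1).

*Step 1. There is $c_q>0$ such that, for each $\tau\in(0,1]$, some cocoercive $L$ on $\ell_q^2=(\mathbb R^2,\|\cdot\|_q)$ and some $w$ with positive coordinates satisfy*
$$\|w-\tau Lw\|\ge(1+c_q\tau^\theta)\|w\|. \tag{3.9}$$

Put
$$M=(2q)^{1/(q-1)}\ge2,\qquad d=\frac{q-1}{24},\qquad h=\frac{\tau}{16M^2},\qquad\gamma=(dh)^{1/(2-q)}\le1,$$
and define
$$B(r,y)=\big((q-1)\gamma^qr-q\gamma^{q-1}y,\ y\big),\qquad N=B+\gamma^2I,\qquad L=\frac N{16M^2}.$$
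For a unit vector $z=(r,y)$,
$$f:=\langle Nz,J(z)\rangle=(q-1)\gamma^q|r|^q-q\gamma^{q-1}y|r|^{q-1}\operatorname{sgn}r+|y|^q+\gamma^2 .$$
Young's inequality gives $q|y|(\gamma|r|)^{q-1}\le|y|^q+(q-1)\gamma^q|r|^q$, so $f\ge\gamma^2$.

If $|y|\ge M\gamma$, then $q\gamma^{q-1}|y|\le|y|^q/2$, and hence $f\ge|y|^q/2\ge y^2/M^2$. If $|y|<M\gamma$, then again $f\ge\gamma^2\ge y^2/M^2$. Consequently
$$\|Nz\|\le2\gamma+3|y|\le4M\sqrt f,$$
which says that $L$ is cocoercive.

Let $w=(1,\gamma)$, so that $Bw=(-\gamma^q,\gamma)$. By Bernoulli's inequality and Taylor's formula,
$$\|w-hBw\|^q=(1+h\gamma^q)^q+\gamma^q(1-h)^q\ge\|w\|^q+\frac{q(q-1)}2h^2\gamma^q .$$
Since $\|w\|^q\le2$, the right side is at least $(1+6dh^2\gamma^q)\|w\|^q$. Now $dh^2\gamma^q=h\gamma^2$, and $(1+X)^{1/q}\ge1+X/3$ for $0\le X\le1$. Thus $\|w-hBw\|\ge(1+2h\gamma^2)\|w\|$, and
$$\|w-\tau Lw\|=\|w-hBw-h\gamma^2w\|\ge(1+h\gamma^2)\|w\|.$$
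As $h\gamma^2=d^{2/(2-q)}h^\theta$, this is (3.9) with $c_q=d^{2/(2-q)}(16M^2)^{-\theta}$.

*Step 2. Let $0\neq x\in L^q[0,1]$, $S=\{x\ne0\}$ and $\tau\in(0,1]$. There is a cocoercive $\tilde L$ on $L^q[0,1]$ such that $\tilde Lf=1_S\tilde L(1_Sf)$ for all $f$ and*
$$\|x-\tau\tilde Lx\|\ge(1+c_q\tau^\theta)\|x\|.$$

Take $L$ and $w$ from Step 1, and normalize so that $\|x\|=\|w\|=1$. Division by $x$ maps $L^q(S)$ isometrically onto $L^q$ of an atomless standard probability space, and sends $x$ to $1$. The same holds for the constant function $w$ in $L^q([0,1];\ell_q^2)=L^q([0,1]\times\{1,2\})$. Any two such probability spaces are isomorphic [7, Theorem 17.41]. So there is a surjective linear isometry $U:L^q(S)\to L^q([0,1];\ell_q^2)$ with $Ux=w$.

Let $L$ act pointwise and put $\tilde Lf=U^{-1}LU(1_Sf)$. Only cocoercivity remains to be checked. Let $\|f\|=1$ and $v=U(1_Sf)$. Differentiating $\|f+s\tilde Lf\|^q$ at $s=0$ gives
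$$\langle\tilde Lf,J(f)\rangle=\int_{\{v\ne0\}}\|v\|^{q-2}\langle Lv,J(v)\rangle\ge\int_{\{v\ne0\}}\|v\|^{q-2}\|Lv\|^2=:P .$$
By Hölder's inequality,
$$\|\tilde Lf\|^q=\int\|Lv\|^q\le P^{q/2}\Big(\int\|v\|^q\Big)^{(2-q)/2}\le P^{q/2}.$$
Hence $\|\tilde Lf\|^2\le\langle\tilde Lf,J(f)\rangle$.

*Step 3. The mappings.* Put
$$K_q=2(2/c_q)^{1/\theta},\qquad\tau_n=(2\alpha_n/c_q)^{1/\theta},\qquad\mu_n=\lambda\tau_n/k_n .$$
Choose $n_1\ge2$ such that $\tau_n\le1$ and $\mu_n\le1/2$ for $n\ge n_1$. For $n<n_1$, redefine $\tau_n=\mu_n=0$ and let $L_n=0$. Partition $[0,1]$ into sets $S_1,S_2,\dots$ of positive measure.

We construct integers $n_1<n_2<\cdots$ and operators $L_n$ together with the auxiliary sequence
$$\bar x_1=1,\qquad\bar x_{n+1}=(1-\alpha_n)\bar x_n-\tau_nL_n\bar x_n .$$
Suppose that $n_j$ has been chosen and that the earlier operators act only on $S_1,\dots,S_{j-1}$. Then $1_{S_j}\bar x_{n_j}=\prod_{n<n_j}(1-\alpha_n)1_{S_j}\ne0$. For $n=n_j,n_j+1,\dots$, let $L_n$ be the operator of Step 2 for $x=1_{S_j}\bar x_n$ and $\tau=\tau_n$. Then
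$$\|1_{S_j}\bar x_{n+1}\|\ge(1+c_q\tau_n^\theta-\alpha_n)\|1_{S_j}\bar x_n\|=(1+\alpha_n)\|1_{S_j}\bar x_n\|.$$
Since $\sum\alpha_n=\infty$, we can stop at some $n_{j+1}>n_j$ with $\|1_{S_j}\bar x_{n_{j+1}}\|>j$. Put $T_i=I-\lambda^{-1}L_i$. These mappings all fix $0$, and $T_1=I$.

*Step 4. The weights.* For numbers $0<\varepsilon_i\le2^{-i-1}$ still to be chosen, put
$$\eta_i^n=\varepsilon_i+\mu_n\delta_{in}\quad(i\ge2),\qquad\eta_1^n=1-\mu_n-\sum_{i\ge2}\varepsilon_i\ge\frac14,$$
where $\delta_{in}$ is the Kronecker symbol. Then (1.2) reads
$$x_{n+1}=(1-\alpha_n)x_n-\tau_nL_nx_n-\frac{k_n}\lambda\sum_{i\ge2}\varepsilon_iL_ix_n .$$
This recursion splits over the sets $S_j$, and only the $L_i$ with $n_j\le i<n_{j+1}$ act on $S_j$. So $1_{S_j}x_{n_{j+1}}$ is a polynomial in the corresponding finitely many $\varepsilon_i$. It equals $1_{S_j}\bar x_{n_{j+1}}$ when they all vanish.

For each $j$, choose these $\varepsilon_i$ positive and so small that $\|1_{S_j}x_{n_{j+1}}\|>j$. For $2\le i<n_1$ take $\varepsilon_i=2^{-i-1}$. Then $\{x_n\}$ is unbounded, and $\inf_n\eta_i^n>0$ for every $i$. If $k_n\alpha_n^{-1/\theta}\to\infty$, then $\mu_n\to0$ and the weights converge in $\ell^1$. □

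**Corollary 3.8** *Let $E=C=L^q[0,1]$ with $1<q<2$, and let $u=0$ and $0<\lambda<1$. Assume (B1), and let $k_n=\kappa\lambda\alpha_n^b$ with $0<\kappa\le1/64$ and $b\ge0$. The following are equivalent:*

(a) *The sequence (1.2) converges strongly to a point of $F$ for every family of λ-strict pseudo-contractions with $F\ne\emptyset$, all weights with $\inf_n\eta_i^n>0$ for each $i$, and every $x_1$.*

(b) $\dfrac{2-q}{4-q}\le b<1$.

*Proof* Corollary 3.5(ii) with $c=1$ shows that (b) implies (a). If $b<(2-q)/(4-q)$, then (a) fails by Theorem 3.7.

If $b\ge1$, let every $T_i$ be the constant mapping with value $z\ne0$. Convergence $x_n\to z$ would give
$$\langle x_{n+1}-x_n,J(z)\rangle=-\alpha_n(\|z\|^2+o(1)),$$
which is impossible because $\sum\alpha_n=\infty$. □

In a Hilbert space, $Q_F0$ is the point of $F$ of minimum norm. The same description of the limit is given in [15] for Banach spaces, but there it can fail.

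**Example 3.9** Let $E=C=(\mathbb R^2,\|\cdot\|_3)$. This space is 2-uniformly smooth, and its duality mapping is weakly sequentially continuous. Let $p=(4,-1)$, and let every $T_i$ equal
$$T(r,y)=(r,y)-(2r-y-9)\,p .$$
For $z=(r,y)\ne0$ we have $J(z)=(r|r|,y|y|)/\|z\|$. Apply the elementary inequality
$$(a-b)(a|a|-b|b|)\ge\tfrac12(a-b)^2(|a|+|b|)$$
with $a=2r$ and $b=y$. It gives $\langle(2r-y)p,J(z)\rangle\ge\frac12(2r-y)^2$. Since $\|p\|^2<17$, the mapping $T$ satisfies (1.1) with $\lambda=1/34$.

Here $F=p+\mathbb R(1,2)$ and $\langle p,J(1,2)\rangle=0$, so $Q_F0=p$. By Corollary 3.5(iii), the iteration of [15] converges to $p$. However, $(3,-3)\in F$ and $\|(3,-3)\|^3=54<65=\|p\|^3$.

**Remark 3.10** Theorem 3.4 goes beyond [15, Theorem 3.3] in the following ways.

(i) The space need only be reflexive with a uniformly Gâteaux differentiable norm. No weak continuity of $J$, strict convexity or fixed point property is assumed.

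(ii) The bounded-variation conditions in (A1) and (A2) are removed. The weights need not converge, they may tend to zero subject to (B2), and $\inf\lambda_i$ may be zero.

(iii) In 2-uniformly smooth spaces the whole range $k<2\lambda/C_2$ is retained. In the other spaces, steps of order $\alpha_n^{1/3}$ are allowed, compared with $o(\alpha_n^{1/2})$ from [3]. Letting $q\downarrow1$ in Theorem 3.7 shows that no exponent below $1/3$ works for all uniformly smooth spaces and all the weights of Corollary 3.5.

(iv) The anchor $u$ is arbitrary, and the limit is identified as $Q_Fu$.

The optimality statements concern varying weights. We make no claim that the exponents are optimal for fixed weights or under the summability condition in (A2).
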